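# Sharp Horizon Bounds for P-time Event Graphs with at Most One Initial Token per Place

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a P-time event graph (P-TEG), every token must leave its place within a prescribed time window. The horizon of a P-TEG is the number of times its transitions can fire before some window is necessarily violated. We give sharp bounds on the horizon for nets with $n\ge2$ transitions, at most one initial token per place, and loose initial conditions. First, if $N\ge 4n-1$ firings are possible, then $N-(2n-4)$ firings are possible with every transition firing at a constant period of its own. The loss $2n-4$ cannot be reduced. Second, if all windows have integer endpoints in $[0,W]$, the largest finite horizon is exactly $\kappa_nW+n$, for an explicit $\kappa_n\sim n^3/27$. If infinite upper endpoints are also allowed, it is $\frac{128}{1323}n^3W+O(n^2W)$.

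## 1. Introduction

P-time event graphs (P-TEGs) describe repetitive processes in which the time between two operations has both a lower and an upper limit. A standard example is an electroplating line, where a part is spoiled if it stays in a tank too briefly or too long. A basic question is how many parts such a system can produce without violating a limit.

A P-TEG is *consistent* if it can run forever. Lee and Park [1], for strongly connected nets, and Munier Kordon [2], in general, showed that consistency is equivalent to the existence of an infinite trajectory in which each transition has a constant period. Zorzenon and Raisch [3] verify consistency in strongly polynomial time. Trajectories of a given finite length were studied by Declerck [4].

Zorzenon, Balun and Raisch [5] introduced *weak consistency* (WC), the existence of trajectories of every finite length. They decide it in strongly polynomial time using results of Höfting and Wanke [6]. When WC fails, they bound the maximum number of firings, here called the *horizon*, by a quantity $\hat K$ computed from two conflicting circuits. For $n$ transitions and integer data not exceeding $W$, a direct estimate of $\hat K$ gives $O(n^4W)$. The same inequalities occur in program verification as difference bounds relations, where WC is called $*$-consistency [7]. To our knowledge, no sharp bound on the horizon is available in either setting.

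We determine how far the bound of [5] can be improved, both for individual nets and in the worst case. As in [5], places initially hold at most one token and initial conditions are loose. We assume $n\ge2$.

For individual nets, $\hat K$ can exceed the horizon by a factor approaching $n/2$, whichever two circuits are used (Example 4). Periodic trajectories give a much closer estimate. If they allow exactly $h_{\rm per}\ge 2n+2$ firings, then the horizon $h$ satisfies

$$h_{\rm per}\le h\le h_{\rm per}+2n-4,$$

and $2n-4$ is optimal (Theorem 7). The error does not depend on the time windows. This is a finite-horizon counterpart of the results in [1, 2]. A statement in a similar spirit, about the makespan of uniform loop nests, is the near-optimality of linear schedules [8].

For the worst case with integer data, we show that the correct order is $n^3W$. We find the exact maximum when all windows are bounded (Theorem 10), and the exact leading constant when they need not be (Theorem 11).

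### Notation

We write $\mathbb N=\{1,2,\dots\}$, and $[\![a,b]\!]$ for the set of integers between $a$ and $b$. All constants hidden in $O(\cdot)$ are absolute.

## 2. P-time event graphs

This section fixes the model and translates its dynamics into the language of graphs.

### 2.1 Model and dynamics

**Definition 1 (P-TEG).** A P-TEG consists of transitions $1,\dots,n$ and finitely many places. Each place has one upstream transition, one downstream transition, an initial marking $\mu\in\{0,1\}$, and a window $[\tau^-,\tau^+]$, where $0\le\tau^-\le\tau^+\le\infty$ and $\tau^-<\infty$.

A *trajectory of length $K$* is a sequence $x(0),\dots,x(K)\in\mathbb R^n$, where $x_i(k)$ is the time of firing number $k+1$ of transition $i$. It is *consistent* if each $x_i$ is nondecreasing and, for each place from $j$ to $i$,

$$\tau^-\le x_i(k+\mu)-x_j(k)\le\tau^+\qquad\text{whenever }k,k+\mu\in[\![0,K]\!]. \tag{1}$$

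Nothing else is required of $x(0)$. This is the meaning of loose initial conditions.

### 2.2 Static and periodic graphs

The *static graph* $G$ has the transitions as nodes. Each arc $e$ has a shift $s(e)\in\{-1,0,1\}$ and a weight $w(e)$.

- A place from $j$ to $i$ gives an arc $j\to i$ of shift $\mu$ and weight $\tau^-$.
- If $\tau^+<\infty$, it also gives the *opposite* arc $i\to j$ of shift $-\mu$ and weight $-\tau^+$.
- Each node has a *monotonicity loop* of shift $1$ and weight $0$.

A trajectory is consistent exactly when $x_i(k+s(e))\ge x_j(k)+w(e)$ for every arc $e:j\to i$, whenever both indices lie in $[\![0,K]\!]$.

The *periodic graph* has nodes $(i,k)$, where $k\in\mathbb Z$ is called the *column*. For each arc $e:j\to i$ and each $k$, it contains a *copy* of $e$ from $(j,k)$ to $(i,k+s(e))$, with weight $w(e)$.

Paths may repeat nodes unless called elementary, and circuits are closed paths. For a path $\rho$ in $G$, we write $|\rho|$, $s(\rho)$ and $w(\rho)$ for its number of arcs, total shift and total weight. Once a starting column is chosen, $\rho$ lifts to the periodic graph. The *span* $\operatorname{sp}(\rho)$ is the largest column of the lift minus the smallest. Thus $|s(\rho)|\le\operatorname{sp}(\rho)\le|\rho|$.

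The classical solvability criterion for difference constraints takes the following form.

**Proposition 2 (see [3, 5]).** A consistent trajectory of length $K$ exists if and only if the periodic graph has no circuit of positive weight and span at most $K$.

## 3. Horizons

We now define the two quantities of interest, recall the estimate of [5], and compare all three on examples.

**Definition 3 (Horizon, periodic horizon).** The *horizon* $h$ is the supremum of $K+1$ over all consistent trajectories of length $K$. A trajectory is *periodic* if $x_i(k)=u_i+\lambda_ik$ for some $u,\lambda\in\mathbb R^n$. The *periodic horizon* $h_{\rm per}$ is the same supremum over consistent periodic trajectories. An empty supremum is $0$.

Different transitions may have different periods. Clearly $h_{\rm per}\le h$, and WC means $h=\infty$. By Proposition 2, the span of any positive circuit of the periodic graph is an upper bound on $h$.

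The estimate of [5] is obtained as follows. Take two circuits of $G$, based at nodes $i$ and $j$, with shifts $t,t'$ and weights $w,w'$. Each is the heaviest circuit of at most $n$ arcs for its base and shift. Some nonnegative combination of the two must have shift zero and positive weight. Let $R>-\infty$ be the largest weight of a circuit through $i$ and $j$ with shift zero and at most $n^2$ arcs. If $(y,y')$ is the minimal nonnegative integer solution of $yt+y't'=0$, $yw+y'w'+R>0$, then

$$\hat K=y|t|+2n+2\lfloor n^2/2\rfloor+1. \tag{2}$$

For integer weights of absolute value at most $W$, one has $y|t|\le n^2(n^2W+1)$.

### 3.1 Two examples

The first example extends the two-transition example of [5].

**Example 4.** Let $n\ge4$ be even and $\gamma\ge4n$. Give each transition a marked self-loop place, with window $[2,2]$ for odd transitions and $[1,1]$ for even ones. Add unmarked places $j\to j+1$ with window $[0,\infty]$, and an unmarked place $1\to n$ with window $[0,\gamma]$.

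The gap $x_{j+1}-x_j$ shrinks by one at each firing if $j$ is odd, and grows by one otherwise. Length $K$ is therefore possible exactly when the $n/2$ shrinking gaps can all start at $K$. Hence $h=h_{\rm per}=\lfloor2\gamma/n\rfloor+1$.

Every circuit through two different nodes uses the arc of weight $-\gamma$, and no arc weighs more than $2$. Consequently, the two circuits in (2) have weight-to-shift ratios $2$ and $1$, and $R\le2n^2-\gamma$. Every admissible choice gives $\hat K>y|t|=yw+y'w'>\gamma-2n^2$. Thus $\liminf_{\gamma\to\infty}\hat K/h\ge n/2$.

In the second example, periodicity costs firings.

**Example 5.** Let $n\ge3$ and $m=n-2$, and let $\gamma\ge2n-1$ be an integer. The transitions are $f,g,z_1,\dots,z_m$. All places hold one token.

| Places | Window |
|---|---|
| $f\to f$ | $[\gamma+1,\gamma+1]$ |
| $g\to g$ | $[\gamma,\gamma]$ |
| $g\to z_1$, $\;z_j\to z_{j+1}$, $\;z_m\to g$, $\;z_m\to f$ | $[\gamma,\infty]$ |
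| $f\to z_1$ | $[0,\infty]$ |

Put $\xi_i(k)=x_i(k)-\gamma k$, and translate time so that $\xi_g\equiv0$. The places require $\xi_f(k+1)=\xi_f(k)+1$ and

$$\xi_{z_1}(k+1)\ge\max\{0,\xi_f(k)-\gamma\},\qquad \xi_{z_{j+1}}(k+1)\ge\xi_{z_j}(k),\qquad \xi_{z_m}(k)\le\min\{0,\xi_f(k+1)\}.$$

If $K\ge m+2$, these inequalities force $\xi_{z_j}(j)=\xi_{z_j}(j+1)=0$. In a periodic trajectory, all $\xi_{z_j}$ then vanish. It follows that $\xi_f(1)\ge0$ and $\xi_f(K-1)\le\gamma$, so $K\le\gamma+2$. Equality is attained by $\xi_f(k)=k-1$. Hence $h_{\rm per}=\gamma+3$.

Now take $K=\gamma+2m+2$, $\xi_f(k)=k-m-1$, and

$$\xi_{z_j}(k+j)=\min\{k,0\}+\max\{k-m-1-\gamma,0\}\qquad(k\in\mathbb Z).$$

The places entering $z_1$ constrain this expression only for $k\ge0$. Those leaving $z_m$ constrain it only for $k\le\gamma+m+1$. All three displayed inequalities hold with equality in their ranges, and every $x_i$ is nondecreasing. Therefore $h\ge h_{\rm per}+2n-4$.

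## 4. The cost of periodicity

We show that Example 5 is extremal. The proof starts from a linear-programming certificate that excludes periodic trajectories. From it we build a positive circuit, which excludes all trajectories of slightly greater length.

### 4.1 A linear program and its dual

In this subsection, $K\ge2n+2$ and no periodic trajectory of length $K$ is consistent. For an arc $e:j\to i$, define the *slack* of its copy starting in column $k$ by

$$\sigma_e(k)=u_i+\lambda_i(k+s(e))-u_j-\lambda_jk-w(e)+\varepsilon .$$

This is an affine function of $k$ with slope $\lambda_i-\lambda_j$. The *first* copy of $e$ is the one whose smallest column is $0$. The *last* copy is the one whose largest column is $K$.

Minimize $\varepsilon$ over $(u,\lambda,\varepsilon)$, subject to nonnegative slack on all first and last copies. This program is feasible. A feasible point with $\varepsilon\le0$ would give a consistent periodic trajectory of length $K$. Thus an optimal solution exists and has $\varepsilon>0$. We fix one.

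Call a copy, in any column, *critical* if its slack is at most zero. Along a circuit of the periodic graph, the terms in $u$ and $\lambda$ cancel. Its weight is therefore the sum of $\varepsilon-\sigma_e(k)$ over its arcs. In particular, **every nonempty circuit of critical copies has positive weight**.

By duality, there are multipliers $y_e^0,y_e^1\ge0$ on the first and last copies that sum to one and vanish on copies of positive slack. Viewed as flows on $G$, they satisfy two conditions at every node $i$, corresponding to the variables $u_i$ and $\lambda_i$:

- **(D1)** The incoming flow equals the outgoing flow.
- **(D2)** The same holds when the flow on each copy is multiplied by the column in which that copy enters, respectively leaves, $i$.

Call an arc $e:j\to i$ *active* if $y_e^0+y_e^1>0$. The slope of $\sigma_e$ divides the active arcs into three types.

- *Neutral:* $\lambda_i=\lambda_j$. Every copy is critical.
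- *Early:* $\lambda_i>\lambda_j$. Then $y_e^1=0$, and every copy with an end in a column $\le0$ is critical.
- *Late:* $\lambda_i<\lambda_j$. Then $y_e^0=0$, and every copy with an end in a column $\ge K$ is critical.

A *class* is a strongly connected component of the graph formed by all $n$ nodes and the neutral arcs. The periods $\lambda_i$ are constant on a class, so active arcs inside a class are neutral. A class is *rising* if it contains a neutral circuit of positive shift, and *falling* if it contains one of negative shift. These circuits can be chosen elementary.

**Lemma 6.** Under the assumptions of this subsection, at least one of the following holds.

1. Some elementary neutral circuit has shift zero.
2. Some class is both rising and falling.
3. There is a cyclic sequence of classes, alternately rising and falling, with the following property. Each rising class reaches the next class by neutral and late arcs, and each falling class reaches the next class by neutral and early arcs.

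**Proof.** Assume that the first two statements fail. For a class $C$ and $r\in\{0,1\}$, let $I_r$ and $O_r$ be the totals of $y^r$ on the arcs entering and leaving $C$. By (D1), we may define

$$\varphi_C=I_0+I_1=O_0+O_1,\qquad \delta_C=O_1-I_1=I_0-O_0 .$$

Let $T_C$ be the sum of $(y_e^0+y_e^1)s(e)$ over the arcs inside $C$.

Summing (D2) over $C$ shows that $T_C$ is the column-weighted flow leaving $C$ minus the column-weighted flow entering it. First copies lie in columns $\{0,1\}$, and last copies in columns $\{K-1,K\}$. The two weighted flows thus lie in $(K-1)O_1+[0,\varphi_C]$ and $(K-1)I_1+[0,\varphi_C]$. Hence

$$|T_C-(K-1)\delta_C|\le\varphi_C. \tag{3}$$

The flow inside $C$ decomposes into elementary circuits and elementary paths, the paths having total value at most $\varphi_C$. Each of these paths has at most $|C|-1$ arcs. So $T_C\le(|C|-1)\varphi_C$ if $C$ is not rising, and $T_C\ge-(|C|-1)\varphi_C$ if $C$ is not falling.

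Form an auxiliary network with nodes $(C,0)$ and $(C,1)$, arranged in two layers. An arc $e$ from $C$ to a different class $C'$ with $y_e^r>0$ gives an arc $(C,r)\to(C',r)$ carrying $y_e^r$. If $\delta_C\ne0$, add a vertical arc carrying $|\delta_C|$. It points up, from $(C,0)$ to $(C,1)$, if $\delta_C>0$, and down otherwise. The resulting flow is a circulation.

Each layer is acyclic. Indeed, $\lambda$ is monotone along the arcs of a layer, so a circuit within a layer would consist of neutral arcs and would merge distinct classes.

Call a vertical arc *bad* if it points up at a class that is not rising, or down at a class that is not falling. By (3) and the bounds on $T_C$, a bad arc satisfies

$$(K-1)|\delta_C|\le|C|\varphi_C. \tag{4}$$

A circuit of the network without bad arcs alternates between the layers and yields statement 3.

Suppose there is no such circuit, and let $\beta$ be the total flow on bad arcs. Decompose the circulation into elementary circuits. Each uses a bad arc, so their total value is at most $\beta$. Each visits $(C,0)$ and $(C,1)$ at most once, so $\varphi_C\le2\beta$. Summing (4) over the bad arcs gives

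$$(K-1)\beta\le2n\beta .$$

Since $K\ge2n+2$, we get $\beta=0$. Thus $\varphi_C=\delta_C=T_C=0$ for every class.

Some class then carries a nonzero circulation of total shift zero. Its decomposition contains either an elementary circuit of shift zero or circuits with shifts of both signs. This contradicts our assumption. ∎

### 4.2 The sharp bound

**Theorem 7.** Every P-TEG with $n\ge2$ transitions and at most one initial token per place satisfies

$$h_{\rm per}\le h\le\max\{h_{\rm per},\,2n+2\}+2n-4 .$$

For all integers $n\ge3$ and $N\ge2n+2$, there is such a P-TEG with $h_{\rm per}=N$ and $h=N+2n-4$.

**Proof.** The second assertion follows from the first and Example 5. For the first, assume $h_{\rm per}<\infty$ and put $K=\max\{h_{\rm per},2n+2\}$. Subsection 4.1 applies. It suffices to find a circuit of critical copies with span at most $K+2n-4$. We follow the cases of Lemma 6.

*Case 1.* The neutral circuit lifts to a circuit of span at most $n\le K$.

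*Case 2.* From any node of the class, we can follow a shortest neutral path to an elementary neutral circuit of positive shift, and then go around that circuit indefinitely. Every initial segment of this route consists of an elementary path and some full turns, so its shift is at least $-(n-1)$. There are symmetric routes to a circuit of negative shift.

Starting in column $0$, follow a route of the first kind until column $1$ is reached. Then follow one of the second kind until column $0$ is reached, and repeat. This infinite path stays in columns $[\![-(n-1),n]\!]$. It therefore contains a circuit of span at most $2n-1\le K$.

*Case 3.* We may assume that Case 2 does not occur. Choose an elementary neutral circuit of positive shift in each rising class of the sequence, and one of negative shift in each falling class. Join each circuit to the next by a shortest path using the arc types given in Lemma 6. Consecutive circuits $F$ and $B$ are disjoint, and the inner nodes of their connecting path $\pi$ avoid both. Hence

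$$|F|+|B|+|\pi|\le n+1. \tag{5}$$

For a connecting path $\pi$ leaving a rising class, let $L(\pi)$ be the least starting column for which every arc of its lift has an end in a column $\ge K$. For a connecting path $\pi'$ leaving a falling class, let $L'(\pi')$ be the greatest starting column for which every arc has an end in a column $\le0$. Note that $L(\pi)\ge K-1$ and $L'(\pi')\le1$.

We build an infinite path. Start one of the paths $\pi$ in column $L(\pi)$ and follow it. Go around the next circuit until first reaching the initial node of the next path $\pi'$ in a column $\le L'(\pi')$, and follow $\pi'$. Go around the next circuit until first reaching the initial node of the next path $\pi$ in a column $\ge L(\pi)$, and continue in this way. All copies used are critical.

Consider one traversal of a path $\pi$ from $F$ to $B$, and put $a=s(F)$. Except at the very start, we arrived on $F$ in a column $\le1$. We therefore first met the initial node of $\pi$ in a column $\le n<K-1$. Successive visits to this node differ by $a$ columns, so $\pi$ starts in a column $\le L(\pi)+a-1$.

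By minimality of $L(\pi)$, some arc of this traversal has both ends in columns $\le K+a-1$. All nodes of the traversal are thus in columns at most $K+a+|\pi|-2$.

The circuit $F$ has at most $|F|-a$ arcs of negative shift. The preceding stretch on $F$ can therefore exceed this bound by at most $|F|-a$. Likewise, the following stretch on $B$ can exceed it by at most $|B|-1$. By (5), the traversal and both stretches stay in columns at most

$$K+|\pi|+|F|+|B|-3\le K+n-2 .$$

Every stretch on a circuit is adjacent to such a traversal, and the paths $\pi'$ stay in columns $\le1$. The whole infinite path thus stays in columns $\le K+n-2$. Symmetrically, it stays in columns $\ge-(n-2)$. It must repeat a node, which gives the required circuit. ∎

In particular, if $N\ge4n-1$ firings are possible, then $N-(2n-4)$ periodic firings are possible. The proof used only that shifts lie in $\{-1,0,1\}$, so it also applies to arbitrary difference bounds relations over the reals.

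## 5. The largest finite horizon

We next bound $h$ in terms of $n$ and the size of the windows. One inequality will give the upper bound for both bounded and unbounded windows.

### 5.1 Conflicting circuits

Two circuits $F,B$ of $G$ are *in conflict* if

$$s(F)=a>0,\quad w(F)=p,\quad s(B)=-b<0,\quad w(B)=-q,\quad \Delta:=pb-qa>0 .$$

Informally, $F$ demands a period of at least $p/a$, while $B$ allows at most $q/b<p/a$. We keep this notation throughout the section.

The next proof averages over an $a\times b$ array. This device is familiar from Problem 2 of the 1977 International Mathematical Olympiad.

**Lemma 8.** Let $F$ and $B$ be conflicting circuits based at $f$ and $g$. Let $Z$ be a circuit that starts at $f$ and visits $g$; it may be empty if $f=g$. Put $\lambda=q/b$ and $D=\max\{0,\lambda s(Z)-w(Z)\}$. Then

$$h\le\frac{ab}{\Delta}D+\operatorname{sp}(F)+\operatorname{sp}(B)+\operatorname{sp}(Z)+|s(Z)|-1 .$$

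**Proof.** Let $x$ be a consistent trajectory of length $K$. Put $t=s(Z)$, let $Z_1$ be an initial part of $Z$ ending at $g$, and define

$$X(k)=x_f(k)-\lambda k,\qquad Y(k)=x_g(k+s(Z_1))-w(Z_1)-\lambda k .$$

The starting columns for which the lift of $Z$ stays in $[\![0,K]\!]$ form an interval of at least $K+1-\operatorname{sp}(Z)$ integers. A lift of $F$ extends beyond the interval between its endpoints by $\operatorname{sp}(F)-a$ columns in total, and a lift of $B$ by $\operatorname{sp}(B)-b$. Trim the corresponding numbers of columns from the two ends of our interval. We obtain an interval $J$ with

$$K+1\le|J|+\operatorname{sp}(Z)+\operatorname{sp}(F)+\operatorname{sp}(B)-a-b. \tag{6}$$

Summing the constraints along $F$, $B$ and the two parts of $Z$ gives

$$X(k+a)\ge X(k)+\Delta/b,\qquad Y(k+b)\le Y(k),\qquad X(k)\le Y(k),\qquad Y(k)\le X(k+t)+D .$$

Each inequality holds whenever its arguments lie in $J$.

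Put $m=|J|-a-b+1$. By (6), it remains to show that $m\le|t|+abD/\Delta$. We may assume $m>|t|$, and we renumber $J$ so that it starts at $0$. For $k\in[\![0,m]\!]$, let

$$\bar X(k)=\frac1{ab}\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}X(k+i+j),$$

and define $\bar Y$ in the same way. Telescoping in $i$ gives $\bar X(k+1)-\bar X(k)\ge\Delta/(ab)$. Telescoping in $j$ shows that $\bar Y$ is nonincreasing.

For $k_0=\max\{0,-t\}$, both $k_0$ and $k_0+t$ lie in $[\![0,|t|]\!]$. Therefore

$$\bar X(m)\le\bar Y(m)\le\bar Y(k_0)\le\bar X(k_0+t)+D\le\bar X(m)-(m-|t|)\frac{\Delta}{ab}+D ,$$

which is the required inequality. ∎

The following lemma is a form of the two-circuit criterion of [5, 6].

**Lemma 9.** If $2n-1<h<\infty$, then some strongly connected component of $G$ contains node-disjoint elementary circuits $F,B$ that are in conflict and have $q\ge0$.

**Proof.** By Proposition 2, $G$ has a circuit of shift zero and positive weight. Decompose it into elementary circuits. Those of shift zero have nonpositive weight, since otherwise $h\le n$. Hence shifts of both signs occur.

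Among the circuits of positive shift, let $F$ maximize the ratio of weight to shift. The sum of $w-(p/a)s$ over the decomposition is positive, while circuits of nonnegative shift contribute at most zero. Some circuit $B$ of negative shift therefore contributes a positive amount. This means that it is in conflict with $F$.

If $F$ and $B$ shared a node, Lemma 8 with $Z$ empty would give $h\le2n-1$. If $q<0$, the same bound would follow from $B$ and the monotonicity loop at one of its nodes. ∎

### 5.2 Bounded windows

For $n\ge2$, define

$$\kappa_n=\max\{abd\mid a,b,d\in\mathbb N,\ a+b+d=n+1,\ \gcd(a,b)=1\}.$$

We have $\kappa_2=1$. For $n\ge3$, the three factors cannot all be equal, and the most balanced remaining choice gives

$$\kappa_n=\begin{cases}m^3-m,&n+1=3m,\\ m^2(m+1),&n+1=3m+1,\\ m(m+1)^2,&n+1=3m+2.\end{cases}$$

In the constructions below, a *ring with durations $w_1,\dots,w_a$* consists of $a$ transitions joined cyclically by marked places with windows $[w_i,w_i]$. Its *base* is the transition preceding the first place. Suppose the firing times of the base form a nondecreasing sequence on $\mathbb Z$ with $x(k+a)=x(k)+\sum_i w_i$. Propagating these times around the ring satisfies all of its constraints.

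**Theorem 10.** Let $n\ge2$ and $W\in\mathbb N$. Consider the P-TEGs with $n$ transitions, at most one initial token per place, and all window endpoints in $[\![0,W]\!]$. The largest finite horizon among them is exactly

$$\kappa_nW+n .$$

**Proof.** *Upper bound.* Since $\kappa_n\ge n-1$, we may assume $h>2n-1$ and take $F,B$ from Lemma 9. Let $\pi$ be a shortest path from $F$ to $B$, and put $d=|\pi|$. Then

$$a+b+d\le|F|+|B|+d\le n+1 .$$

Every arc of $\pi$ comes from a place and has an opposite arc. Let $Z$ follow $\pi$ and return along the opposite arcs. It has shift zero, span at most $d$, and weight at least $-dW$. Lemma 8 gives

$$h\le\frac{ab}{\Delta}\,dW+n .$$

Since $\gcd(a,b)$ divides $\Delta$, we have $ab/\Delta\le\operatorname{lcm}(a,b)$. This least common multiple equals $a'b'$ for some coprime divisors $a'$ of $a$ and $b'$ of $b$. Finally, $a'+b'+d\le n+1$ implies $a'b'd\le\kappa_n$.

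*Construction.* Choose $a,b,d$ attaining $\kappa_n$. Choose $p\in[\![1,a]\!]$ and $q\in[\![0,b-1]\!]$ with $pb-qa=1$. Take two rings with $a$ and $b$ transitions, whose durations lie in $\{0,1\}$ and sum to $p$ and $q$, respectively. Join their bases $f,g$ by a chain

$$f=z_0\to z_1\to\dots\to z_d=g$$

of marked places with window $[0,W]$. The net has $n$ transitions, and its horizon is finite by Lemma 8.

We use the integer-part sequences that underlie the extremal examples for the Fine–Wilf theorem [9, 10]:

$$X(k)=\lfloor pk/a\rfloor,\qquad Y(k)=\lfloor qk/b\rfloor .$$

The rounding errors are at most $1-1/a$ and $1-1/b$, so

$$-1+\frac{a-k}{ab}\le Y(k)-X(k)\le1-\frac{k+b}{ab}.$$

Since $Y-X$ is an integer, $0\le Y(k)-X(k)\le dW$ for all $k\in[\![k_-,k_+]\!]$, where $k_-=1-b-abdW$ and $k_+=a-1$.

Set $\zeta_0=X$ and $\zeta_d=Y$. For $0<j<d$, set

$$\zeta_j(k)=\begin{cases}Y(k)-(d-j)W,&k<k_-,\\ (1-j/d)X(k)+(j/d)Y(k),&k_-\le k\le k_+,\\ X(k)+jW,&k>k_+.\end{cases}$$

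Each of the three expressions is nondecreasing in $k$. On $[\![k_-,k_+]\!]$, the first is at most the second, and the second is at most the third. Hence $\zeta_j$ is nondecreasing.

Put $x_{z_j}(k+j)=\zeta_j(k)$, propagate these times around the rings, and restrict to columns $[\![k_-,k_++d]\!]$. The $j$th place of the chain requires $0\le\zeta_j(k)-\zeta_{j-1}(k)\le W$. This holds for $k_-\le k\le k_+$. For $k<k_-$, only places with $j\ge2$ impose a constraint, and for $k>k_+$, only those with $j\le d-1$ do. In both cases the difference equals $W$.

After renumbering the columns, we have a consistent trajectory with

$$k_++d-k_-+1=abdW+n$$

firings. ∎

Within this class, WC is therefore equivalent to the existence of a consistent trajectory of length $\kappa_nW+n$. No smaller length works for the whole class.

### 5.3 Unbounded windows

Without opposite arcs, a round trip between two rings may have to cross the same chain twice in the same direction. It may also have to run along parts of the rings. This changes the leading constant.

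**Theorem 11.** Let $n\ge2$ and $W\in\mathbb N$. Consider the P-TEGs with $n$ transitions, at most one initial token per place, and all finite window endpoints in $[\![0,W]\!]$. Their largest finite horizon $H(n,W)$ satisfies

$$\frac{128}{1323}\,n^3W-O(n^2W)\le H(n,W)\le\frac{128}{1323}(n+1)^3W+4n .$$

**Proof.** *Upper bound.* Again assume $h>2n-1$ and take $F,B$ from Lemma 9. Put

$$m=n+1,\qquad \ell=|F|+|B|,\qquad r=a+b\le\ell,\qquad\theta=\frac{q}{bW}\ge0 .$$

Take shortest paths from $F$ to $B$ and from $B$ to $F$. Each has at most $m-\ell$ arcs. Join them into a circuit $Z$ by proper, possibly empty, subpaths of $B$ and $F$. Then $|Z|\le2n-\ell$, so the additive terms in Lemma 8 total less than $4n$.

Give each arc the cost $c(e)=\theta s(e)-w(e)/W$, and extend $c$ additively to paths. Since $\Delta\ge1$ and $ab\le r^2/4$, Lemma 8 yields

$$h\le\tfrac14r^2W\max\{0,c(Z)\}+4n. \tag{7}$$

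Arcs of shift $1$, $0$ and $-1$ have costs in $[\theta-1,\theta]$, $[-1,1]$ and $[-\theta,1-\theta]$, respectively. Also $c(F)<0=c(B)$. Thus, if $\rho$ is a subpath of $Q\in\{F,B\}$ and $\eta\in[0,1]$,

$$c(\rho)\le c(\rho)-\eta\,c(Q)\le\sum_{e\in Q}\max\{(1-\eta)c(e),\,-\eta\,c(e)\}. \tag{8}$$

We will also use the elementary identity

$$\max_{r\ge0}\ \tfrac14r^2(2m-\gamma r)=\frac{8m^3}{27\gamma^2}\qquad(\gamma>0). \tag{9}$$

Suppose $\theta\le1$, so that all costs have absolute value at most $1$. Apply (8) with $\eta=\theta$ for $F$ and $\eta=1-\theta$ for $B$. The arcs of shift $1$ in $F$ and of shift $-1$ in $B$ each contribute at most $\theta(1-\theta)\le1/4$. There are at least $r$ of them, so

$$c(Z)\le2(m-\ell)+\tfrac r4+(\ell-r)\le2m-\tfrac74r .$$

Equations (7) and (9) give $h\le\frac{128}{1323}m^3W+4n$.

Suppose $\theta>1$, so that all costs have absolute value at most $\theta$. Apply (8) with $\eta=1$ for $F$ and $\eta=0$ for $B$. The same arcs now contribute zero. Moreover, $\theta aW<p\le|F|W$ and $\theta bW=q\le|B|W$, so $\ell\ge\theta r$. Hence

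$$c(Z)\le\theta\bigl(2(m-\ell)+\ell-r\bigr)\le\theta\bigl(2m-(1+\theta)r\bigr).$$

By (7) and (9), the coefficient of $m^3W$ is now at most

$$\frac{8\theta}{27(1+\theta)^2}\le\frac2{27}<\frac{128}{1323}.$$

*Construction.* It suffices to treat large $n$. Choose an odd integer $b$ with $|b-8n/21|\le1$, and set

$$(a,p,q)=\begin{cases}\bigl(b+2,\ (aW-1)/2,\ (bW-1)/2\bigr),&W\text{ odd},\\ \bigl(b+1,\ aW/2-1,\ bW/2-1\bigr),&W\text{ even}.\end{cases}$$

In both cases $pb-qa=1$.

Take a ring with $a$ transitions and base $f$. Its first $\lceil a/2\rceil$ durations lie in $[\![0,W]\!]$ and sum to $p$, and the others are zero. Let $f^+$ be the transition following these first $\lceil a/2\rceil$ places. Construct a second ring from $b$ and $q$ in the same way, with corresponding transitions $g$ and $g^+$.

The remaining $\nu=n-a-b$ transitions form a chain $v_1\to\dots\to v_\nu$ of unmarked places with window $[0,W]$. Add four unmarked places with window $[0,\infty]$:

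$$v_1\to f^+,\qquad v_1\to g^+,\qquad f\to v_\nu,\qquad g\to v_\nu .$$

The static graph is strongly connected, so the horizon is finite by Lemma 8.

Run the two rings periodically, with periods $p/a$ and $q/b$. Then

$$x_{f^+}-x_f=S_f:=\lfloor a/2\rfloor\frac pa,\qquad x_{g^+}-x_g=S_g:=\lfloor b/2\rfloor\frac qb .$$

Put $\Lambda=(\nu-1)W$ and $x_{v_i}=\max\{x_f,x_g\}-(\nu-i)W$. All these sequences are nondecreasing. The only constraints left to check are those of the places $v_1\to f^+$ and $v_1\to g^+$. They hold precisely when

$$-\Lambda-S_f\le x_f(k)-x_g(k)\le\Lambda+S_g .$$

The difference $x_f-x_g$ grows by $1/(ab)$ at each firing, and we may start it at the lower limit. Therefore

$$h\ge ab\,(2\Lambda+S_f+S_g)\ge\Bigl(\frac{8n}{21}\Bigr)^2\Bigl(\frac{10}{21}+\frac4{21}\Bigr)nW-O(n^2W)=\frac{128}{1323}n^3W-O(n^2W). \qquad\blacksquare$$

## 6. An electroplating line

The bounds are also useful on small models. Consider the electroplating line of [5, Section 5] with an input depot of capacity one, for which the estimate $\hat K=180$ was obtained there. Write $i_r$ and $o_r$ for a part entering and leaving station $r$, and $i_4$ for its arrival at the output depot. The places are as follows.

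| Places | Tokens | Window |
|---|---|---|
| $i_0\to i_0$ | 1 | $[92,\infty]$ |
| $i_0\to o_0$ | 0 | $[0,\infty]$ |
| $o_0\to i_0$ | 1 | $[0,\infty]$ |
| $o_r\to i_{r+1}$ for $0\le r\le3$, and $i_3\to o_1$ | 0 | $[2,\infty]$ |
| $i_1\to o_1$, $\;i_3\to o_3$ | 0 | $[20,30]$ |
| $i_2\to o_2$ | 1 | $[25,35]$ |
| $i_1\to o_2$, $\;i_2\to o_3$ | 0 | $[1,\infty]$ |
| $i_4\to o_0$ | 1 | $[4,\infty]$ |

Let $F$ be the loop of weight $92$ at $i_0$, and take

$$B=(i_1,o_2,i_2,o_3,i_3,o_1,i_1),\qquad Z=(i_0,o_0,i_1,o_2,i_2,o_3,i_4,o_0,i_0).$$

The circuit $B$ has shift $-1$, weight $-91$ and span $1$. The circuit $Z$ has shift $1$, weight $-25$ and span $2$. Thus $a=b=\Delta=1$ and $D=116$, and Lemma 8 gives $h\le120$.

For a lower bound, set

$$x_{i_0}(k)=92k-119,\qquad x_{o_0}(k)=\Bigl(91+\frac{25}{117}\Bigr)k-27 .$$

Let $i_1,o_1,i_2,o_2,i_3,o_3,i_4$ fire with period $91$, starting at times $0,30,57,1,28,58,60$, respectively. Substitution in (1) shows that this trajectory is consistent for $K=117$. Hence

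$$118\le h_{\rm per}\le h\le120 .$$

## 7. Final remarks

For nets with $n\ge2$ transitions, at most one initial token per place and loose initial conditions, we have determined the worst-case loss caused by periodic operation over long horizons. For integer data, we have also determined the largest finite horizon: exactly for bounded windows, and to leading order in general. Two questions remain open:

1. Is $h-h_{\rm per}\le2n-4$ also true when $h_{\rm per}<2n+2$? In this range, Theorem 7 gives only $h\le4n-2$.
2. What are the lower-order terms of $H(n,W)$ in Theorem 11?
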